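# Optimal experimental designs for global stochastic approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Zieliński's process a candidate is drawn from a distribution depending only on the current point, both points are measured once, and the one with the larger measurement is kept. We consider bounded measurable functions on a standard probability space without atoms, measured with independent, identically distributed, continuous and unbounded errors. We construct one design, drawn at random in advance and independent of the function and the error law, under which the values of the process converge in probability to the essential supremum. Suppose further that the errors have a square-integrable density $g$ and that the measure of the $t$-optimal set varies regularly with index $\gamma>0$. Then the time-averaged loss is asymptotic to $\gamma/(2\|g\|_2^2\log n)$, and no design is asymptotically better in the worst case over functions with a given distribution. We also solve the design problem asymptotically on a large finite set with one optimal point and all other values equal.

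**CONTENTS**

1. Background. The problem of the best design
2. Structure of the processes. Assumptions
3. The fundamental inequality
4. Convergence to the global maximum
5. The best design on a finite set

## 1. Background. The problem of the best design

A function $F$ on a probability space $(\mathfrak X,\mathfrak B,\mu)$ can be measured only with error, and we want a point whose value is close to $F_0=\operatorname{ess\,sup}F$. The *global stochastic approximation* (g.s.a.) *process* of Zieliński [16] is the plainest procedure for this purpose. Standing at $x$, we draw a candidate from a distribution $Q_x$, measure once at both points, and move if the candidate's measurement is the larger. Nothing is averaged, no measurement is stored, and the rule does not change with time. The experimenter chooses only the family $\{Q_x\}$, called the *experimental design*. Two questions arise.

(P1) *Can the design be chosen, in ignorance of $F$ and of the error law, so that the process converges to the global maximum although the errors are unbounded?*

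(P2) *Which design is the best, and how good is it?*

In [16] a limit distribution is shown to exist for designs which uniformly dominate $\mu$. It is studied in detail for $Q_x\equiv\mu$. Its density then increases with $F$ but is bounded, so the process does not converge to the maximum. Convergence is obtained there only for bounded errors, with the best measurement kept in memory. Question (P2) is raised in [16, Section 4.5] and answered negatively for randomizations of the uniform design: none of them is the best. The effect of letting $Q_x$ depend on $x$ is left open.

The convergent methods known to us all change the process. They use growing numbers of measurements or comparisons (Devroye [3], Gelfand and Mitter [5], Gong, Ho and Zhai [6]), counts of visits (Andradóttir [1]), or stored measurements and averages (Devroye and Krzyżak [4], Zhou and Spall [15]). For the unchanged process with small symmetric steps, the noise acts as a fixed positive temperature (Li [10]).

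Our construction borrows from another field. In the *kinetic proofreading* of Hopfield [8] and Ninio [12], an irreversible sequence of checks multiplies a weak preference. Murugan, Huse and Leibler [11] studied long ladders of such checks and their cost in time. Owen and Horowitz [13] bounded the response of a stationary Markov chain by the number of states whose exit rates are perturbed. Our problem differs in that every state of a ladder is itself a point of $\mathfrak X$, with an unknown value, and every move must win a noisy comparison. The search for the best time-invariant rule with restricted memory goes back to Hellman and Cover [7].

In results 1°–4° below, the space is standard and has no atoms, $F$ is bounded, and the errors are independent with a common continuous unbounded distribution.

1° There is one random design such that, for each $F$ and each error law, $F(X_n)\to F_0$ in probability under almost every realization of the design (Theorem 3).

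2° Let the errors have a square-integrable density $g$, and let $\mu\{F\geqslant F_0-t\}$ vary regularly at zero with index $\gamma>0$. Under the same design, with probability one and in the mean,

$$\frac1n\sum_{t<n}\big(F_0-F(X_t)\big)\sim\frac{\gamma}{2\int g^2\cdot\log n}\qquad\text{(Theorem 4).}$$

3° Under the assumptions of 2°, no design has an asymptotically smaller mean loss in the worst case over functions distributed as $F$. This holds even for designs which depend on $n$, on $g$ and on that distribution (Theorem 2).

4° Under the same assumptions, and in the same worst-case sense, the least loss of the limit distribution among designs with $Q_x\geqslant\alpha\mu$ is asymptotic to $\gamma/(2\int g^2\cdot\log(1/\alpha))$ as $\alpha\to0$ (Theorem 5).

5° Consider $N$ points, one of which wins a comparison with probability $p\in(\frac12,1)$ while the others are equal. The greatest limit probability of that point under an irreducible design, averaged over its position, is asymptotic to $(2p-1)/\log N$ (Theorem 6). The uniform design gives order $1/N$.

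Thus an asymptotically best g.s.a. process exists, and it needs no knowledge of $F$ or $g$. The rate is logarithmic, whereas procedures which store averages attain powers of $n$; see [15]. Our subject is the exact capability of the process without such storage. The bound 3° concerns the abstract setting of [16], and makes no claim about classes of continuous functions.

## 2. Structure of the processes. Assumptions

In Sections 2–4, $(\mathfrak X,\mathfrak B)$ is a standard Borel space and $\mu$ is a probability measure without atoms. Such a space is isomorphic to $[0,1)$ with Lebesgue measure [9, Theorem 17.41]. Logarithms are natural. We always assume the following.

(A1) $F$ is measurable and bounded. Its distribution under $\mu$ is $\nu$, and $J=[F_*,F_0]$ is the smallest closed interval carrying $\nu$. The length of $J$ is $|J|$.

(A2) A measurement at $x$ gives $F(x)+\varepsilon$. The errors of different measurements are independent and have a common continuous distribution with unbounded support.

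Put $r(s)=P\{\varepsilon-\varepsilon'<s\}$ for two independent errors. A candidate with value $f'$ wins against a point with value $f$ with probability $r(f'-f)$. The function $r$ is continuous and non-decreasing, $r(s)+r(-s)=1$, and $0<r<1$. Moreover $r(s)<\frac12$ for $s<0$, because $|\varepsilon-\varepsilon'|$ is arbitrarily small with positive probability. For values in $J$ every candidate wins with probability at least

$$\rho=r(F_*-F_0)>0 .$$

Two further assumptions are used only for rates of convergence.

(A3) The errors have a density $g$, and $\kappa=2\int g^2<\infty$.

(A4) The function $V(t)=\mu\{F\geqslant F_0-t\}$ varies regularly at $0$ with index $\gamma>0$.

Under (A3) the derivative $r'(s)=\int g(y)g(y+s)\,dy$ is continuous, and by the Schwarz inequality

$$0\leqslant r'(s)\leqslant r'(0)=\kappa/2. \tag{1}$$

Under (A4), Karamata's theorems [2, Sections 1.6 and 1.7] give, for every $\delta>0$ and $\beta\to\infty$,

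$$\int_{[0,\delta]}e^{-\beta y}dV(y)\sim\Gamma(\gamma+1)V(1/\beta),\qquad \int_{[0,\delta]}ye^{-\beta y}dV(y)\sim\frac\gamma\beta\,\Gamma(\gamma+1)V(1/\beta). \tag{2}$$

DEFINITION 1. A *design* consists of an initial distribution and a Markov kernel $\{Q_x\}$ on $\mathfrak X$. A *random design* is drawn once, before the experiments and independently of the errors; a fixed design is a special case. The g.s.a. process is realized as follows:

1° draw $X_0$ from the initial distribution;

2° given $X_n$, draw $\xi_n$ from $Q_{X_n}$ and measure anew at $X_n$ and at $\xi_n$. Put $X_{n+1}=\xi_n$ if the measurement at $\xi_n$ is the larger, and $X_{n+1}=X_n$ otherwise.

This is the Markov chain of [16, formula (2)]. Its *loss* is

$$L_n=\frac1n\sum_{t=0}^{n-1}\big(F_0-F(X_t)\big).$$

Let $\mathcal F(\nu)$ be the class of measurable functions $\mathfrak X\to J$ with distribution $\nu$. Since $\mathfrak X$ carries no structure except its measure, we judge a design by its worst performance on $\mathcal F(\nu)$.

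DEFINITION 2. A *scheme* is a stochastic matrix $q$ on a countable set of *labels*, together with an initial label $o$. If every label $i$ is given a *value* $f_i\in J$, the scheme defines a chain which starts at $o$ and moves from $i$ to $j\ne i$ with probability $q(i,j)r(f_j-f_i)$.

Every scheme gives a random design. Draw independent points $z_i$ from $\mu$, one for each label; they are almost surely distinct. Start at $z_o$, put $Q_{z_i}=\sum_jq(i,j)\delta_{z_j}$, and put $Q_x=\delta_{z_o}$ at all other points. The g.s.a. process is then the chain of the scheme with the values $f_i=F(z_i)$, which are independent with distribution $\nu$. Its loss has the same law for all $F\in\mathcal F(\nu)$.

## 3. The fundamental inequality

We first bound the influence of the value of a point on the time spent there. It is convenient to make the steps at the jumps of a Poisson process of rate one. The resulting chain $\tilde X_t$ has jump rates $q(i,j)r(f_j-f_i)$.

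THEOREM 1. *Fix a scheme, a label $x$, the values of all other labels, and $n\geqslant1$. Let $\Phi_x(f)=\int_0^nP\{\tilde X_t=x\}\,dt$ when $x$ has the value $f$. For $f<f'$ in $J$ put*

$$\theta=\min_{u\in J}\frac{r(f-u)}{r(f'-u)},\qquad \vartheta=\min_{u\in J}\frac{r(u-f')}{r(u-f)} .$$

*Then*

$$\Phi_x(f')\leqslant\frac{n^{1-\theta}}{\theta^2\vartheta}\,\Phi_x(f). \tag{3}$$

Proof. Note that $0<\theta,\vartheta\leqslant1$. We compare first the hitting times of $x$, and then the returns to $x$.

1. Let $\tau$ be the hitting time of $x$. Let $\hat X$ be the chain on the other labels obtained by deleting all jumps to $x$; it does not depend on the value of $x$. For $v\ne x$, the probability of $\tau>t$ from the starting point $v$ is

$$S_f(v,t)=E_v\exp\Big(-\int_0^tq(\hat X_s,x)\,r(f-f_{\hat X_s})\,ds\Big).$$

The integral for $f$ is at least $\theta$ times the integral for $f'$. By Jensen's inequality,

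$$S_f\leqslant S_{f'}^{\,\theta}. \tag{4}$$

Since $1-y^\theta\geqslant\theta(1-y)$ on $[0,1]$, it follows that

$$P_f\{\tau\leqslant t\}\geqslant\theta\,P_{f'}\{\tau\leqslant t\}\quad\text{for all }t\geqslant 0. \tag{5}$$

This is trivially true also when the chain starts at $x$.

2. Let $p_f(t)$ be the probability of being at $x$ at time $t$ after starting there. Put

$$U_f(t)=\int_0^tp_f(s)\,ds,\qquad b_f(t)=\sum_{v\ne x}q(x,v)\,r(f_v-f)\,S_f(v,t).$$

Decomposition at the last exit from $x$ gives $p_f+p_f*b_f=1$, where $*$ denotes convolution on $[0,\infty)$.

The tangent to $y^\theta$ at $y=1/n$ gives $y^\theta\leqslant n^{1-\theta}y+(1-\theta)n^{-\theta}$. Hence, by (4),

$$b_f\leqslant\vartheta^{-1}\big(n^{1-\theta}b_{f'}+(1-\theta)n^{-\theta}\big).$$

On $[0,n]$ we have $U_{f'}\leqslant n$, and therefore

$$p_{f'}+b_f*p_{f'}\leqslant\vartheta^{-1}\big(n^{1-\theta}(p_{f'}+b_{f'}*p_{f'})+(1-\theta)n^{1-\theta}\big)=\frac{(2-\theta)n^{1-\theta}}{\vartheta}\leqslant\frac{n^{1-\theta}}{\theta\vartheta}.$$

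Convolve this with $p_f$. The left side becomes $(p_f+p_f*b_f)*p_{f'}=U_{f'}$, so that

$$U_{f'}(t)\leqslant\frac{n^{1-\theta}}{\theta\vartheta}\,U_f(t),\qquad t\leqslant n. \tag{6}$$

3. By the strong Markov property and (5),

$$\Phi_x(f')=\int_0^nP_{f'}\{\tau\leqslant n-s\}\,dU_{f'}(s)\leqslant\theta^{-1}E_f\big[U_{f'}(n-\tau);\ \tau\leqslant n\big].$$

Now apply (6) and the identity $\Phi_x(f)=E_f[U_f(n-\tau);\ \tau\leqslant n]$. ■

The next theorem says that in $n$ steps a design can do essentially no better than sample from the density proportional to $n^{\kappa F}$.

THEOREM 2. *Assume* (A1)–(A3). *Let $n\geqslant1$, $\delta>0$ and*

$$\beta=\frac{\kappa\log n}{2r(-\delta)}+\frac{3\kappa}{2\rho}.$$

*Every random design satisfies*

$$\sup_{F\in\mathcal F(\nu)}EL_n\geqslant\frac{\int_{[0,\delta]}ye^{-\beta y}dV(y)}{\int_{[0,\delta]}e^{-\beta y}dV(y)}-\frac{|J|}{\sqrt n}. \tag{7}$$

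*If* (A4) *also holds, then, uniformly over all random designs,*

$$\sup_{F\in\mathcal F(\nu)}EL_n\geqslant(1-o(1))\frac{\gamma}{\kappa\log n}.$$

Proof. 1. Consider first a scheme whose values are independent with distribution $\nu$. Put $\phi(f)=n^{-1}\sum_xE\Phi_x(f)$, the expectation being taken over the values of the labels other than $x$. Then $\phi\,d\nu$ is the law of the value of $\tilde X$ at a time uniformly distributed on $[0,n]$.

Let $f<f'$ lie in $J\cap[F_0-\delta,F_0]$. By (1),

$$1-\theta\leqslant\frac{\kappa(f'-f)}{2r(-\delta)},\qquad \max\Big(\log\frac1\theta,\ \log\frac1\vartheta\Big)\leqslant\frac{\kappa(f'-f)}{2\rho}.$$

So (3) gives $\phi(f')\leqslant e^{\beta(f'-f)}\phi(f)$. In terms of $y=F_0-f$, the density of $\phi\,d\nu$ with respect to $e^{-\beta y}dV(y)$ is thus non-decreasing on $[0,\delta]$. Hence the conditional mean of $y$, given $y\leqslant\delta$, is at least the ratio in (7). That ratio does not exceed $\delta$, so it also bounds the unconditional mean from below.

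If $\Pi$ is a Poisson variable with mean $n$, then

$$E\int_0^n(F_0-f_{\tilde X_t})\,dt=\sum_{k\geqslant0}P\{\Pi>k\}\,E(F_0-f_{X_k}).$$

This differs from $nEL_n$ by at most $|J|\,E|\Pi-n|\leqslant|J|\sqrt n$. Thus the right side of (7) is a lower bound for $EL_n$ in every scheme.

2. Now take $\mathfrak X=[0,1)$ and any realization of the design. Represent $Q_x$ as the law of $\Xi(x,U)$, where $\Xi$ is measurable and $U$ is uniform. Draw $X_0$ and independent uniform variables $U_1,\dots,U_k$, and replace $Q_x$ by

$$k^{-1}\sum_{j\leqslant k}\delta_{\Xi(x,U_j)}.$$

With probability at least $1-n^2/k$ no index $j$ is used twice in $n$ steps, and on that event the run has the original law. So the replacement changes $EL_n$ by at most $|J|n^2/k$, whatever $F\in\mathcal F(\nu)$ may be. The new design is a scheme on the countable set of points accessible from $X_0$, and only finitely many of these are accessible in $n$ steps.

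Fix $F^*\in\mathcal F(\nu)$. Cut $[0,1)$ into $M$ equal intervals, permute them at random, and rotate each by an independent uniform amount. This gives a random measure-preserving map $T$, and $F^*\circ T\in\mathcal F(\nu)$. At any finite set of distinct points, the values of $F^*\circ T$ converge in total variation, as $M\to\infty$, to independent values with distribution $\nu$.

By step 1 and bounded convergence, the lower limit as $M\to\infty$ of the original loss, averaged over $T$ and over the design, is at least the right side of (7) minus $|J|n^2/k$. Letting $k\to\infty$ proves (7).

The last assertion follows from (2) on letting $n\to\infty$ and then $\delta\to0$. ■

## 4. Convergence to the global maximum

**4.1. Introductory remarks.** Suppose that the process can leave a point $h$ for good only by crossing a long one-way ladder of other points, each of which occasionally proposes $h$ again. If the total rate of these proposals is $a$ and the ladder has values near $u$, the crossing succeeds with probability about $\exp(-a\,r(F(h)-u))$. The time spent at $h$ is therefore exponentially sensitive to $F(h)$.

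For $F(h)$ near $F_0$, formula (1) shows that the sensitivity is greatest, relative to the logarithm of the time, when $u$ too is near $F_0$. The ladder should thus consist of nearly optimal points. We obtain them by using the same construction twice.

In this section $C$ denotes constants which do not depend on the size parameters.

**4.2. Blocks and traps.**

DEFINITION 3. A *block* $B$ is a finite set of labels, one of which is its *entrance*. Each label has a distribution of proposals on the labels and on one additional symbol, the *exit*, which is accessible from every label. The exit also carries a value. The *duration* $\tau$ is the number of steps from the entrance until the exit is accepted. Blocks are joined *in series* by identifying the exit of each with the entrance of the next.

Let $\bar\tau(B)$ be the supremum of the mean time to exit, over all starting labels and all values in $J$. The identity $\tau(\tau+1)=2\sum_{t<\tau}(\tau-t)$ shows that, for fixed values, $E\tau^2$ is at most twice the square of the largest mean time to exit. In particular $E\tau^2\leqslant2\bar\tau(B)^2$.

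Define a measure on $J$ by

$$M_B(S)=E\,\#\{t<\tau:\ f_{X_t}\in S\},$$

where all values, including that of the exit, are independent with distribution $\nu$. Its total mass $|M_B|$ lies between $1$ and $\bar\tau(B)$.

DEFINITION 4. Let $0<\eta\leqslant1$ and $K\geqslant1$. The *trap* $\mathcal T(B_1,\dots,B_l;\eta,K)$ is the following block.

- It consists of a new label $h$, the *hub*, and a *ladder* formed by disjoint copies of $B_1,\dots,B_l$ in series. Its entrance is $h$, and its exit is that of $B_l$.
- The hub proposes the entrance of $B_1$ with probability $1/K$, and itself otherwise.
- A label of $B_i$ proposes $h$ with probability $\eta/(1+\eta)$, and otherwise proposes as in $B_i$.

A stay in the ladder, ending at the hub or at the exit, is called an *attempt*. Put

$$\sigma=\sum_i\bar\tau(B_i),\qquad \chi=\eta^2\sum_i\bar\tau(B_i)^2,\qquad A(f)=\eta\sum_i\int r(f-u)\,M_{B_i}(du),$$

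and let $c(f)=\int\nu(dv)/r(v-f)$. The function $c$ is continuous on $J$, with values in $[1,1/\rho]$.

LEMMA 1. *In a trap, let $f$ be the value of the hub and $v$ that of the entrance of $B_1$. Let $e^{-H}$ be the probability, given all values, that an attempt reaches the exit. Put $D=Ke^H/r(v-f)$.*

(a) *Given the values, the mean number of steps at the hub is $D$, the mean number of other steps is at most $2\sigma D/K$, and $P\{\tau=s\}\leqslant1/D$ for all $s$. From any label of the ladder an attempt ends within $2\sigma$ steps on the average.*

(b) *The trap satisfies $\bar\tau\leqslant(K/\rho+2\sigma)e^{\eta\sigma}+2\sigma$.*

(c) *Let $\chi\leqslant1$ and $\sigma\leqslant K$, and let the values be independent with distribution $\nu$. Then, uniformly in $f$ and with constants depending only on $\rho$,*

$$E\big((e^{H-A(f)}-1)^2\mid f\big)\leqslant C\chi, \tag{8}$$

$$E(D\mid f)=Ke^{A(f)}\big(c(f)+O(\sqrt\chi)\big),\qquad E(\tau^2\mid f)\leqslant CK^2e^{2A(f)}. \tag{9}$$

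Proof. (a) Each step at the hub starts a successful attempt with probability $1/D$, so the number of such steps is geometric with mean $D$. Decomposing at the start of the successful attempt, and bounding the probability of being at the hub by one, gives $P\{\tau=s\}\leqslant1/D$.

In the ladder each step is a step of the current block with probability at least $\frac12$. This gives the bound $2\sigma$. The mean number of attempts is $e^H\leqslant D/K$, and Wald's identity gives the remaining assertion.

(b) A rejected proposal of $h$ changes nothing. Hence, at a label with value $u$, the next step of $B_i$ precedes a return to $h$ with probability $1/(1+\eta r(f-u))$. Consequently $H=\sum_iH_i$, where

$$H_i=-\log Ee^{-Y},\qquad Y=\sum_{t<\tau}\log\big(1+\eta r(f-f_{X_t})\big),$$

and the expectation refers to a run of $B_i$ alone with the given values. We have $EY-\frac12EY^2\leqslant H_i\leqslant EY$, and $y-\frac12y^2\leqslant\log(1+y)\leqslant y$ for $y\geqslant0$. Therefore

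$$0\leqslant H_i\leqslant\eta\bar\tau(B_i),\qquad -2\eta^2\bar\tau(B_i)^2\leqslant H_i-\eta E\sum_{t<\tau}r(f-f_{X_t})\leqslant0. \tag{10}$$

In particular $H\leqslant\eta\sigma$, and (b) follows from (a).

(c) By (10), $A(f)-2\chi\leqslant E(H\mid f)\leqslant A(f)$. Given $f$, the variable $H_i$ depends only on the values in $B_i$ and at its exit. So the $H_i$ with even indices are independent, and so are those with odd indices. Hoeffding's lemma and the Schwarz inequality give $E(e^{2(H-A(f))}\mid f)\leqslant e^{\chi}$. Jensen's inequality gives $E(e^{H-A(f)}\mid f)\geqslant e^{-2\chi}$. Together these prove (8).

The first part of (9) follows from (8) and $1\leqslant1/r(v-f)\leqslant1/\rho$. By (a), the mean time to exit from any label is at most $D+2\sigma D/K+2\sigma\leqslant5D$. So the mean of $\tau^2$ given the values is at most $50D^2$, and (8) gives the second part. ■

**4.3. The universal design.** Let $B_0$ consist of one label which always proposes the exit. Define

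$$R_k=\mathcal T(\underbrace{B_0,\dots,B_0}_{k^3};\ k^{-2},\ k^4),\qquad k(i)=\big\lceil\sqrt{\log(i+1)}\,\big\rceil,$$

$$T_m=\mathcal T\big(R_{k(1)},\dots,R_{k(m)};\ m^{-3/4},\ m^3\big),\qquad N_m=\big\lceil e^{\log^2m}\big\rceil .$$

DEFINITION 5. Join in series $N_1$ copies of $T_1$, then $N_2$ copies of $T_2$, and so on, and start at the first hub. The random design given by this scheme is the *universal design* $Q^*$. The copies of $T_m$ form its $m$-th *level*.

Nothing in this definition depends on $F$ or on the errors. From now on "hub" means the hub of a copy of some $T_m$. We write $\sigma_m,\chi_m,A_m$ for the characteristics of $T_m$.

LEMMA 2. *As $m\to\infty$, we have $\sigma_m=m^{1+o(1)}$ and $\chi_m\to0$. Furthermore*

$$A_m(f)=a_m\int r(f-u)\,\lambda_m(du), \tag{11}$$

*where $\lambda_m$ are probability measures converging weakly to $\delta_{F_0}$. The sequence $a_m=m^{1/4+o(1)}$ is eventually non-decreasing, and both $a_{m+1}-a_m$ and $A_{m+1}(F_0)-A_m(F_0)$ tend to zero.*

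Proof. We have $\bar\tau(B_0)\leqslant1/\rho$ and $M_{B_0}\geqslant\nu$. For the trap $R_k$, therefore, $\sigma\leqslant k^3/\rho$, $\chi\leqslant1/(k\rho^2)$ and $A=k\psi$, where

$$\psi(f)=\int r(f-u)\,M_{B_0}(du)\geqslant\rho .$$

The function $\psi$ is continuous and non-decreasing. If $f<u\leqslant F_0$, then $r(f-u)<\frac12\leqslant r(F_0-u)$, and such $u$ have positive $\nu$-measure. Hence $\psi(f)<\psi(F_0)$ for $f<F_0$.

By Lemma 1, $\bar\tau(R_k)\leqslant e^{Ck}$, and $M_{R_k}$ is the sum of

$$k^4e^{k\psi(f)}\big(c(f)+o(1)\big)\nu(df)$$

and a measure of relative mass $O(1/k)$. It follows that $M_{R_k}/|M_{R_k}|\to\delta_{F_0}$. It also follows that $\liminf|M_{R_{k+1}}|/|M_{R_k}|\geqslant e^\rho$.

For $i\leqslant m$ we have $1\leqslant|M_{R_{k(i)}}|\leqslant\bar\tau(R_{k(i)})\leqslant m^{o(1)}$. This gives $\sigma_m=m^{1+o(1)}$ and $\chi_m=m^{-1/2+o(1)}$. Define $a_m$ and $\lambda_m$ by

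$$a_m\lambda_m=m^{-3/4}\sum_{i\leqslant m}M_{R_{k(i)}} .$$

Then (11) holds, $a_m=m^{1/4+o(1)}$, and $\lambda_m\to\delta_{F_0}$. For large $m$ the mass $|M_{R_{k(m+1)}}|$ is at least as large as all the preceding ones, so $a_{m+1}\geqslant(1+1/m)^{1/4}a_m$. Finally, both differences in the statement are bounded in absolute value by $a_m/m+m^{-3/4+o(1)}$. ■

THEOREM 3. *Assume* (A1) *and* (A2). *For almost every realization of the universal design, $F(X_n)\to F_0$ in probability.*

Proof. Fix $\delta>0$ with $F_0-\delta\in J$, and call a label *bad* if its value is at most $F_0-\delta$. Choose $\delta'\in(0,\delta)$ with $r(-\delta')>r(-\delta)$. Number the traps of the series consecutively, and let $D_j$ be the quantity of Lemma 1 for the $j$-th of them.

1. With probability one, the following two inequalities hold for all large $m$:

$$\sum_{\substack{j\text{ in level }m\\ \text{with a bad hub}}}D_j\leqslant Cm^5N_me^{A_m(F_0-\delta)},\qquad \max_{i\text{ in level }m-1}D_i\geqslant e^{A_{m-1}(F_0-\delta')-1}.$$

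The first follows from (9), Markov's inequality and the Borel–Cantelli lemma. For the second, (8) shows that each trap of a high level has the required $D_i$ with probability at least $\frac12V(\delta')>0$. Alternate traps are independent, so the Borel–Cantelli lemma applies again.

By Lemma 2 the ratio of the two bounds is

$$\exp\big(-a_m[r(-\delta')-r(-\delta)]+o(a_m)\big),$$

which is summable in $m$. Fix values for which both inequalities eventually hold. All probabilities below are conditional on these values.

2. The time of entering the $j$-th trap is the sum of the independent durations of the earlier traps. By Lemma 1(a) it takes no single value with probability greater than $1/D_i$, for any $i<j$. The mean time at the $j$-th hub is $D_j$. Hence, for every $n$, the process is at that hub at time $n$ with probability at most $D_j/D_i$.

By step 1, the probability of being at a bad hub of level $m$ is therefore bounded, uniformly in $n$, by the terms of a convergent series.

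3. By Lemma 1(a) and Markov's inequality, an attempt in level $m$ lasts more than $j\lceil4\sigma_m\rceil$ steps with probability at most $2^{-j}$. At any given time an attempt in level $m$ begins with probability at most $m^{-3}$. Summing over the starting time, we see that at time $n$ the process is in a ladder of level $m$ with probability at most $10\sigma_m/m^3$. This too is summable in $m$.

4. Every level is left in finite time. So $\limsup_nP\{F(X_n)\leqslant F_0-\delta\}$ is bounded by every tail of a convergent series, and equals zero. It remains to let $\delta$ run through a sequence tending to zero. ■

The exceptional set of designs may depend on $F$ and on the error law.

Almost sure convergence is impossible for any scheme with independent values when $\nu(\{F_0\})=0$. If only finitely many labels are ever proposed, the process stays away from $F_0$. Otherwise fix $\delta$ with $V(\delta)<1$. Each newly proposed label has conditional probability at least $\rho(1-V(\delta))$ of having a value below $F_0-\delta$ and being accepted, so this happens infinitely often.

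**4.4. Speed of convergence.**

THEOREM 4. *Assume* (A1)–(A4). *Under the universal design, for every $\delta>0$ and $b>0$,*

$$P\Big\{\sup_{k\geqslant n}\big|L_k\log k-\gamma/\kappa\big|>\delta\Big\}=O\big((\log n)^{-b}\big), \tag{12}$$

*the probability including the choice of the design. In particular $L_n\log n\to\gamma/\kappa$ with probability one and in the mean, and*

$$\inf_{\text{random designs}}\ \sup_{F\in\mathcal F(\nu)}EL_n\sim\frac{\gamma}{\kappa\log n}.$$

Proof. 1. *One trap.* Put $\beta_m=\kappa a_m/2$. By (1) and (11),

$$A_m(F_0)-A_m(F_0-y)\leqslant\beta_my .$$

Let $\delta_1>0$. Since $r'$ is continuous and $\lambda_m\to\delta_{F_0}$, there is a $y_0>0$ such that, for large $m$,

$$A_m(F_0)-A_m(F_0-y)\geqslant(1-\delta_1)\beta_m\min(y,y_0).$$

Let $\tau$ be the duration of $T_m$, and let $\Lambda$ be the sum of $F_0-F(X_t)$ over that duration. The ladder accounts for a fraction at most $2\sigma_m/m^3=o(1/\beta_m)$ of $E\tau$. Insert the two bounds above in (9), apply (2), and let $\delta_1\to0$. We obtain

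$$t_m:=E\tau\sim c(F_0)\,\Gamma(\gamma+1)\,m^3e^{A_m(F_0)}V(1/\beta_m),\qquad E\Lambda\sim\frac{\gamma}{\beta_m}\,t_m. \tag{13}$$

Here $V(1/\beta_m)=m^{-\gamma/4+o(1)}$. The second part of (9), together with $\Lambda\leqslant|J|\tau$, thus gives for large $m$

$$E\tau^2\leqslant m^C(E\tau)^2,\qquad E\Lambda^2\leqslant m^C(E\Lambda)^2 .$$

2. *One level.* The pairs $(\tau,\Lambda)$ of the $N_m$ traps of level $m$ are identically distributed, and those of non-adjacent traps are independent. By Chebyshev's inequality, the total duration and the total loss of the level are both within a factor $1\pm1/m$ of their means, except with probability $m^C/N_m$. This probability decreases faster than any power of $m$.

3. *The means.* Put $s_m=\sum_{j\leqslant m}N_jt_j$. By (13) and Lemma 2, $N_{m+1}t_{m+1}/(N_mt_m)\to1$, and so $s_{m+1}/s_m\to1$.

Also $A_m(F_0)\sim a_m/2$, $\log N_m=o(a_m)$, and $a_m$ is eventually non-decreasing. Hence

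$$\log s_m\sim a_m/2=\beta_m/\kappa .$$

The mean total loss of the first $m$ levels is therefore asymptotic to

$$\frac\gamma\kappa\sum_{j\leqslant m}\frac{s_j-s_{j-1}}{\log s_j}\sim\frac\gamma\kappa\cdot\frac{s_m}{\log s_m}.$$

4. *Conclusion.* Given a large $n$, let $m_0$ be the largest integer with $s_{m_0}\leqslant\sqrt n$. Then $m_0=(\log n)^{4+o(1)}$. By Markov's inequality, the first $m_0$ levels last at most $n^{3/4}$ steps, except with probability $n^{-1/4}$. The estimate of step 2 holds for all $m>m_0$, except with probability $O((\log n)^{-b})$.

Outside these two events, and uniformly in $m$ with $s_m\geqslant n/2$, level $m$ ends at time $(1+o(1))s_m$ with accumulated loss $(1+o(1))(\gamma/\kappa)s_m/\log s_m$. The accumulated loss is non-decreasing in time and $s_{m+1}/s_m\to1$. So $kL_k=(1+o(1))(\gamma/\kappa)k/\log k$ uniformly in $k\geqslant n$, which proves (12).

Almost sure convergence follows at once. Convergence in the mean follows from (12) with $b=2$, since $L_n\leqslant|J|$. The last assertion then follows from Theorem 2. ■

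For example, let $F$ have a unique, interior and non-degenerate maximum on a cube in $\mathbb R^d$, be twice continuously differentiable, and be measured with normal errors of variance $s^2$. Then $\gamma=d/2$, $\kappa=1/(s\sqrt\pi)$, and $L_n\sim ds\sqrt\pi/(2\log n)$.

The same rate can be obtained at each individual time. Draw one more uniform variable $U$ in advance, and use the kernel $(1-U)\delta_x+UQ^*_x$. The number of steps made according to $Q^*$ among the first $n$ is then uniform on $\{0,\dots,n\}$. Hence $F_0-EF(X_n)$ equals the mean of $L_{n+1}$ under $Q^*$.

**4.5. The best limit distribution.** We return to the setting of [16], where the design dominates $\mu$ and is judged by $\int F\,d\bar P$, with $\bar P$ the limit distribution. If $Q_x\geqslant\alpha\mu$ for all $x$ and $F\in\mathcal F(\nu)$, then every transition probability dominates $\alpha\rho\mu$. So $\bar P$ exists, and the law of $X_n$ is within $(1-\alpha\rho)^n$ of it in total variation.

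THEOREM 5. *Assume* (A1)–(A4). *As $\alpha\to0$,*

$$\inf\ \sup_{F\in\mathcal F(\nu)}E\int(F_0-F)\,d\bar P\sim\frac{\gamma}{\kappa\log(1/\alpha)},$$

*the infimum being taken over all random designs with $Q_x\geqslant\alpha\mu$ for every $x$. It is asymptotically attained by $(1-\alpha)Q^*_x+\alpha\mu$.*

Proof. Write $\ell=\log(1/\alpha)$. For $n=\lceil\ell^2/\alpha\rceil$, the mean loss $EL_n$ differs from the loss of the limit distribution by at most $|J|/(\alpha\rho n)=O(\ell^{-2})$. The lower bound therefore follows from Theorem 2.

For the upper bound take the stated design with $\alpha\leqslant\frac12$, and condition on the points $z_i$. The process regenerates whenever it passes to $z_o$ from a point outside $\{z_i\}$. Given the points, $\int(F_0-F)\,d\bar P$ is the mean loss accumulated in a cycle divided by the mean length of a cycle.

Let $\zeta$ be the number of steps of a cycle which are made according to $Q^*$ before the set $\{z_i\}$ is left. These steps form the beginning of a run under $Q^*$, which we continue indefinitely. They contribute the loss $\zeta L_\zeta$. The remaining steps of the cycle number at most $3/\rho$ on the average. Given the points,

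$$E\zeta\geqslant\frac1{2\alpha},\qquad E\zeta^2\leqslant \frac{C}{\alpha^2}.$$

Put $n=\lfloor1/(\alpha\ell^2)\rfloor$, and let $\Omega'$ be the exceptional event in (12). Then

$$\zeta L_\zeta\leqslant\frac{\gamma/\kappa+\delta}{\log n}\,\zeta+|J|\,n+|J|\,\zeta1_{\Omega'} .$$

Divide the conditional mean by the mean length of a cycle, and then average over the points. By the Schwarz inequality and (12) with $b=4$,

$$E\int(F_0-F)\,d\bar P\leqslant\frac{\gamma/\kappa+\delta}{\log n}+C\big(\alpha n+\alpha+P(\Omega')^{1/2}\big)=\frac{\gamma/\kappa+\delta}{\log n}+O(\ell^{-2}).$$

Since $\log n\sim\ell$ and $\delta$ is arbitrary, the proof is complete. ■

## 5. The best design on a finite set

So far points were plentiful and time was limited. On a finite set the limit distribution is restricted for another reason: the points used in ladders must be taken from among the possible solutions.

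Let $\mathfrak X=\{1,\dots,N\}$. Let $F$ equal $\Delta>0$ at one unknown point $x$ and zero elsewhere. Assume (A2), and put

$$p=r(\Delta)\in(\tfrac12,1),\qquad \omega=2p-1 .$$

For an irreducible stochastic matrix $Q$, let $\bar P^x$ be the limit distribution of the g.s.a. process. Define

$$w_N=\sup_Q\frac1N\sum_x\bar P^x(\{x\}).$$

If the points are relabelled at random beforehand, the average in this formula is the probability of success for every position of $x$. The uniform design gives $p/(p+(N-1)(1-p))$.

We may compute limit distributions in continuous time, with all rates doubled. Call the chain with rates $Q(v,y)$ the *free chain*. The optimal point multiplies the rates into $x$ by $1+\omega$ and the rates out of $x$ by $1-\omega$.

The following inequality is known (see Tetali [14]); we include a short proof.

LEMMA 3. *Let $\pi$ be the stationary distribution of the free chain, and let $\tau_x$ be its hitting time of $x$. Put $h_x=\sum_{v\ne x}\pi(v)Q(v,x)E_v\tau_x$. Then $\sum_xh_x\leqslant N-1$.*

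Proof. Let $G$ be the matrix with entries $-\pi(v)Q(v,y)$ off the diagonal and with zero row sums. By stationarity its column sums vanish too. On the space $\mathcal E$ of vectors with zero sum, its symmetric part $S$ is positive definite, so $G$ is invertible there.

The vector $m_x(v)=E_v\tau_x$ satisfies $Gm_x=\pi-e_x$, where $e_x$ is the unit vector at $x$. Also $h_x=-(G^{\top}m_x)(x)$. Hence

$$h_x=e_x^{\top}G^{\top}G^{-1}(e_x-\pi).$$

Summing over $x$, and using that $G$ annihilates constants, we find that $\sum_xh_x$ is the trace of $G^{\top}G^{-1}$ on $\mathcal E$.

Write $G=S^{1/2}(I+W)S^{1/2}$ on $\mathcal E$, with $W$ skew-symmetric. Then $G^{\top}G^{-1}$ is similar to the orthogonal operator $(I-W)(I+W)^{-1}$. Its trace is therefore at most $\dim\mathcal E=N-1$. ■

THEOREM 6. *For fixed $p\in(\frac12,1)$ and $N\to\infty$,*

$$w_N\sim\frac{2p-1}{\log N}.$$

Proof. 1. *Upper bound.* Let $O_x=(1-\bar P^x(\{x\}))/\bar P^x(\{x\})$. For the free chain put $H_t=\int_0^tQ(X_s,x)\,ds$. The additional rate of entering $x$ acts as a killing of the free chain, so the cycle formula for stationary distributions gives

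$$O_x=(1-\omega)\sum_{y\ne x}Q(x,y)\,E_y\int_0^{\tau_x}e^{-\omega H_t}\,dt .$$

The cycle formula for the free chain gives

$$\pi(x)\sum_{y\ne x}Q(x,y)E_y\tau_x=1-\pi(x),\qquad \pi(x)\sum_{y\ne x}Q(x,y)E_y\int_0^{\tau_x}H_t\,dt=h_x .$$

For the second identity write $\int_0^{\tau_x}H_t\,dt=\int_0^{\tau_x}Q(X_s,x)(\tau_x-s)\,ds$ and use the Markov property. By Jensen's inequality,

$$O_x\geqslant(1-\omega)\,\frac{1-\pi(x)}{\pi(x)}\,\exp\Big(-\frac{\omega h_x}{1-\pi(x)}\Big). \tag{14}$$

Fix $\delta\in(0,1)$. At most $N/\log^2N$ points have $\pi(x)>N^{-1}\log^2N$. By Lemma 3, at most $\omega N/((1-\delta)\log N)$ points have $\omega h_x>(1-\delta)\log N$. For all remaining points (14) gives $O_x\geqslant N^{\delta/2}$ when $N$ is large. Thus

$$w_N\leqslant\frac{\omega}{(1-\delta)\log N}+\frac1{\log^2N}+N^{-\delta/2}.$$

2. *Lower bound.* It suffices to specify the rates of the free chain. They become a design on dividing by a large constant and putting the remainder on the diagonal. Fix $k\geqslant2$ and put

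$$l=\big\lceil\sqrt{\log N}\,\big\rceil,\qquad m=\Big\lceil\frac{\log N}{\log(1+\omega/(k+1))}\Big\rceil .$$

Form as many groups of $k(l+1)+m$ points as possible, and arrange them in a cycle. A group contains $k$ hubs, a private path of $l$ points for each hub, and one common path of $m$ points. The rates are as follows.

- A hub leads to the first point of its private path at a small rate $\eta$.
- A point of a private path leads back to its hub, and forward to the next point, each at rate one. The private path ends in the first point of the common path.
- A point of the common path leads to each hub of the group, and forward to the next point, each at rate one. The common path ends in the first hub of the next group.

The points left over are inserted between two groups as a one-way path with unit rates.

Let $x$ be a hub other than the first of its group, and consider one round of the cycle. The mean time spent outside the hubs does not depend on $\eta$, so it is negligible as $\eta\to0$.

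In a group not containing $x$, the common path is entered $(k+1)^m$ times on the average. In the group of $x$ it is entered

$$Z=(k+1+\omega)^m\geqslant N(k+1)^m$$

times on the average. Each such entry is preceded by a stay at one hub, lasting until its private path is crossed. The mean time at the hub during that stay is $2^l/\eta$ for an ordinary hub, and at least $(2+\omega)^l/\eta$ for $x$. A failure on the common path of the group of $x$ leads to $x$ with probability $(1+\omega)/(k+\omega)\geqslant1/k$.

Hence the mean time at $x$ is at least $(Z-1)(2+\omega)^l/(k\eta)$, while the mean time at all other hubs together is at most $2Z\cdot2^l/\eta$. Since $l\to\infty$, we get $\bar P^x(\{x\})\to1$ uniformly over these points $x$, provided $\eta=\eta_N$ is small enough.

The proportion of such points is asymptotic to $(k-1)/m$. Therefore

$$\liminf_{N\to\infty}w_N\log N\geqslant(k-1)\log\Big(1+\frac{\omega}{k+1}\Big).$$

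The right side tends to $\omega$ as $k\to\infty$. Together with step 1 this proves the theorem. ■
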